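# On Imitating an Optimal Expert in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows the transitions of a Markov decision process, but not its rewards, can plan around the gaps in a set of demonstrations. With $S$ states, horizon $H$, and $N$ demonstrations from a deterministic expert, the best general guarantee in the literature is a return gap of order $SH^{3/2}/N$. Rajaraman et al. (2021) asked whether optimality of the expert helps, and showed that it does in certain processes with three or four states. We settle the question for all tabular processes with a polynomial-time learner. Its expected gap is $\widetilde O(SH/N)$, which is minimax optimal up to logarithms in all three parameters and independent of the number of actions. First, we show how to match the bounded feature expectations of any demonstrator, under stochastic transitions, with bias $\widetilde O(\omega/n)$. Here $n$ is the number of demonstrations and $\omega$ is the Gaussian width of the reward class. Second, we construct features of logarithmic norm in which the unknown value function has small $\ell_1$ norm. Alternating these two steps halves the learner's regret until it reaches the minimax rate.

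## 1 Introduction

In *imitation learning with known transitions*, the learner has an exact model of the dynamics and a set of expert trajectories, and never observes a reward. Cloning the expert's actions loses order $SH^2/N$ in return, because one wrong action can spoil the rest of an episode (Ross and Bagnell, 2010; Rajaraman et al., 2020). The Mimic-MD algorithm uses the model to reduce the loss to order $SH^{3/2}/N$ (Rajaraman et al., 2020).

When the expert is arbitrary, a loss of order $H^{3/2}/N$ occurs with constant probability for every learner (Rajaraman et al., 2021). The hard instance uses an expert that often chooses badly. For an optimal expert, the known lower bound is only $SH/N$, which is the cost of mistakes that do not compound at all. Rajaraman et al. (2021) removed compounding for one four-state family and for three-state processes with terminal rewards.

Their work leaves two questions for general processes. One is statistical: does optimality of the expert always eliminate compounding? The other is computational: can a polynomial-time learner exploit optimality without paying extra powers of $S$? The second question is delicate because the rewards that make a partially observed policy optimal need not form a convex set.

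**Our contribution.** We answer both questions affirmatively.

1. **Feature matching with small bias.** Theorem 1 and Corollary 1 match the feature expectations of an arbitrary demonstrator with bias $\widetilde O(\omega/n)$. For rewards in the $D$-dimensional Euclidean ball, this gives the optimal rate $\widetilde O(\sqrt D/n)$ by convex optimization.
2. **Short features for long horizons.** Lemma 4 represents the unknown value function in computable features of logarithmic norm. The $\ell_1$ norm of its coefficients is $\widetilde O(SH)$ plus a multiple of the current policy's regret.
3. **The minimax rate.** Theorem 2 combines these results into a polynomial-time learner with expected gap $\widetilde O(SH/N)$, matching the lower bound in Proposition 1. If the expert is $\nu$-suboptimal, the bound grows by $16\nu$, and the learner need not know $\nu$.

**Notation.** A Markov decision process (MDP) has $S$ states, $A$ actions, and horizon $H$. Its initial distribution and transition kernels $P_h$ are known, and its rewards $r_h(s,a)\in[0,1]$ are unknown. The expected return of a policy $\pi$ is $J_r(\pi)$. The learner observes $N$ independent state-action trajectories of a deterministic Markov expert $\pi^E$. The expert's suboptimality is $\nu:=\max_\pi J_r(\pi)-J_r(\pi^E)$. Unmarked norms are Euclidean norms of vectors and operator norms of matrices, and $Z$ is a standard Gaussian vector.

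By polynomial time we mean polynomially many arithmetic operations, random draws, singular value decompositions, and solutions of explicit linear programs, all of polynomial size. We treat these operations as exact.

## 2 Related work

Rajaraman et al. (2020) established the minimax framework for tabular imitation. We borrow their device of cloning the expert on states identified by one part of the data and estimating with the rest. Closest to our work, Rajaraman et al. (2021) show that Mimic-MD is efficiently computable and introduce nearly unbiased imitation as a way to exploit an optimal expert. Swamy et al. (2022) and Xu et al. (2023) attain the $H^{3/2}$ dependence using rollouts in the environment. The analysis of behavior cloning by Foster et al. (2024) is linear in the return range and in the log-size of the policy class, and both grow with $H$ for time-dependent tabular policies. Unlike these results, Theorem 2 is linear in both $S$ and $H$ for every tabular MDP with an optimal expert.

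Matching feature expectations goes back to Abbeel and Ng (2004), and Syed et al. (2008) formulate it as a linear program. Matching the empirical mean gives error of order $n^{-1/2}$. Faster rates are known in inverse linear optimization, where the feature vector of an optimal decision is observed exactly (Besbes et al., 2021; Gollapudi et al., 2021; Sakaue et al., 2025). They are also known for regularized imitation objectives (Schlaginhaufen and Kamgarpour, 2026; Zhou et al., 2026). Unlike those settings, Theorem 1 concerns the unregularized return, and the observed features contain transition noise.

Our proofs use several established ideas. The potential function is a Gaussian smoothing in the sense of Abernethy et al. (2014), and its multiplicative stability is the mechanism behind the small-loss bounds of Abernethy et al. (2019). Value functions serve as control variates, as in doubly robust evaluation (Jiang and Li, 2016). Our features adapt skip lists (Pugh, 1990) and play the role that the binary tree plays in private counting (Dwork et al., 2010). Unlike a standard control variate, ours is chosen from the Hessian of the potential, so that the demonstrator's own regret pays for its variance.

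## 3 Feature matching with bias of order $1/n$

How can a learner do better than matching the empirical mean? That mean is unbiased, but transition noise can place it at distance $n^{-1/2}$ from anything a policy can achieve. We construct another unbiased estimate that is much closer to the achievable set, so that rounding it to a policy introduces little bias.

In this section, consider a known finite MDP with horizon $H$ and a fixed initial state. Let $\phi_h(s,a)\in\mathbb R^D$ be known features, and suppose that
$$x:=\sum_{h=1}^H\phi_h(s_h,a_h)$$
satisfies $\|x\|\le1$ on every trajectory that some policy can generate. The demonstrator may be stochastic and history-dependent. Let $\mu$ be its mean feature vector, and let $\mathcal P:=\{\mathbb E^\pi x:\pi\text{ a policy}\}$. This set is a linear image of the occupancy polytope.

Fix a symmetric compact convex set $\Theta$ in the unit ball, and define
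$$\|v\|_\Theta:=\max_{\theta\in\Theta}\langle\theta,v\rangle,\qquad \omega(\Theta):=\mathbb E\|Z\|_\Theta,\qquad R(\theta):=\max_{v\in\mathcal P}\langle\theta,v-\mu\rangle .$$
Thus $R(\theta)\in[0,2]$ is the demonstrator's regret for the reward with parameter $\theta$.

The first lemma removes martingale noise while keeping the estimate bounded.

**Lemma 1 (Stopped control variate).** *Let $\beta_1,\dots,\beta_{H+1}$ be an integrable process in a Euclidean space, adapted to a filtration $(\mathcal F_h)$. Suppose that $\beta_1$ is deterministic and $\|\beta_{H+1}\|\le1$, and put*
$$\delta:=\mathbb E\sum_{h=1}^H\big\|\mathbb E[\beta_{h+1}\mid\mathcal F_h]-\beta_h\big\|.$$
*From the realized path and its one-step conditional laws, one can compute a vector $X$ in the same space such that*
$$\mathbb EX=\mathbb E\beta_{H+1},\qquad \|X\|\le10,\qquad \mathbb E\|X-\mathbb EX\|\le30\delta.$$

*Proof.* See Appendix A.1.

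Along a demonstration, the accumulated reward plus the optimal remaining value is a supermartingale, and its expected total drift is $R(\theta)$. This process is nonlinear in $\theta$. Correlating it with a Gaussian vector yields processes to which Lemma 1 applies.

**Lemma 2 (Variance paid for by regret).** *Let $k\ge1$ be an integer and let $\theta(\cdot):\mathbb R^D\to\Theta$ be measurable. Put*
$$G:=\mathbb E[Z\,\theta(Z)^\top],\qquad \rho:=\mathbb E R(\theta(Z)).$$
*From one demonstration and $4^kD$ evaluations of $\theta(\cdot)$, one can compute a random vector $X$ with $\mathbb EX=\mu$, $\|X\|\le11\sqrt k$, and*
$$\mathbb E\big[(X-\mu)^\top G(X-\mu)\big]\le1020k^2\rho+4600k^2H2^{-k}.$$
*The remaining work is polynomial in $2^k$, $D$, and the size of the MDP.*

*Proof.* See Appendix A.2.

We will need to impose side constraints on the output. Let $\mathcal C$ be a known compact convex set satisfying
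$$\tfrac12(\mu+\mathcal P)\subseteq\mathcal C\subseteq\mathcal P. \tag{1}$$
The choice $\mathcal C=\mathcal P$ is always valid. For $t\ge0$, define
$$F_t(v):=\min_{c\in\mathcal C}\|v-tc\|_\Theta=\max_{\theta\in\Theta}\Big\{\langle\theta,v\rangle-t\max_{c\in\mathcal C}\langle\theta,c\rangle\Big\}, \tag{2}$$
where the equality is the minimax theorem. Let $\theta_t(v)$ be a measurable choice of maximizer.

**The matching procedure.** Given $n$ independent demonstrations, set $k:=\lceil\log_2(3nH)\rceil$, $\sigma:=5000k^2$, and $w_0:=0$.

1. For $t=1,\dots,n$, apply Lemma 2 to demonstration $t$ with the map $z\mapsto\theta_t(w_{t-1}+\sigma z)$. Call the result $X_t$, and set $w_t:=w_{t-1}+X_t$.
2. Set $\hat\mu:=w_n/n$, and return a point $\tilde\mu\in\mathcal C$ that minimizes $\|\hat\mu-\tilde\mu\|_\Theta$.

**Theorem 1 (An unbiased and nearly achievable estimate).** *Under (1), the matching procedure satisfies*
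$$\mathbb E\hat\mu=\mu,\qquad \mathbb E\|\hat\mu-\tilde\mu\|_\Theta\le\frac{5000k^2\omega(\Theta)+1}{n}.$$
*It solves polynomially many instances of the convex problem (2), and its remaining work takes polynomial time.*

*Proof.* See Appendix A.3.

**Corollary 1 (Imitating any demonstrator).** *Take $\mathcal C=\mathcal P$, and let $\hat\pi$ be a policy with mean feature vector $\tilde\mu$. For every $\theta\in\Theta$, the expected return of $\hat\pi$ differs from the demonstrator's by at most $(5000k^2\omega(\Theta)+1)/n$.*

*Proof.* By unbiasedness, $|\mathbb E\langle\theta,\mu-\tilde\mu\rangle|=|\mathbb E\langle\theta,\hat\mu-\tilde\mu\rangle|\le\mathbb E\|\hat\mu-\tilde\mu\|_\Theta$. ∎

**The Euclidean ball.** Here $\omega(\Theta)\le\sqrt D$, and (2) is a Euclidean projection onto a polytope. The rate is $\widetilde O(\sqrt D/n)$, and Appendix A.7 shows that it is optimal up to logarithms for $D\le2n$.

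**The $\ell_1$ ball.** Here $\omega(\Theta)\le\sqrt{2\ln(2D)}$. Whenever $\mathcal C$ is a linear image of an explicit polytope, the two sides of (2) are dual linear programs. Every coordinate is matched with bias $\widetilde O(1/n)$. This is the case we use below.

## 4 Short features for long horizons

Applying Corollary 1 to state indicators does not improve on Mimic-MD. A trajectory then has feature norm $\sqrt H$, and the cube of rewards has Gaussian width of order $SH$. To remove the factor $\sqrt H$, we cut trajectories at frequently visited states and attach a short feature vector to each piece.

Call a pair $(h,s)$ a *node*. Add a root node $o$ at time $0$, with reward zero and a single action that draws the initial state. Let $d(y)$ be the probability that the expert visits node $y$. Let $p(y)$ be the frequency of $y$ in a pilot batch of $B$ demonstrations.

**Definition 1 (Hubs).** For a threshold $\alpha\in(0,1)$, the set of *hubs* is $\mathcal Y:=\{y:p(y)\ge\alpha\}$. The pilot batch is *accurate* if $p(y)/2\le d(y)\le2p(y)$ at every hub and $d(y)\le2\alpha$ at every other node.

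The pilot batch reveals the expert's action at every hub. From now on we allow only that action there. For the analysis, let $\tilde r$ equal $r$ at hubs and zero elsewhere. Let $V$ be the optimal value function for $\tilde r$ in this restricted MDP.

An *excursion* from a hub lasts until the next hub, or until the end of the episode, which we denote by $\bot$. Let $\mathcal K_y$ be the set of laws on $\mathcal Y\cup\{\bot\}$ that policies can induce for the endpoint of an excursion from $y$. Set $V(\bot):=0$, write $qV$ for the mean of $V$ under $q$, and define
$$g(y,q):=\max_{q'\in\mathcal K_y}q'V-qV\ \ge0\qquad(q\in\mathcal K_y).$$

**Definition 2 (Balanced plans).** A *plan* $\kappa$ chooses a law $\kappa_y\in\mathcal K_y$ at every hub. It is executed by following, from each hub, a policy that induces the chosen law. The hubs then form a Markov chain, whose visit probabilities we denote by $d^\kappa$. The plan's regret is $\operatorname{Reg}(\kappa):=V(o)-J_{\tilde r}(\kappa)$. The plan is *balanced* if $p/2\le d^\kappa\le2p$ on $\mathcal Y$.

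The expert defines a plan $\kappa^E$, with $d^{\kappa^E}=d$ on $\mathcal Y$.

**Lemma 3 (Reduction to hubs).** *Every plan satisfies*
$$\operatorname{Reg}(\kappa)=\sum_{y\in\mathcal Y}d^\kappa(y)\,g(y,\kappa_y). \tag{3}$$
*The pilot batch is accurate with probability at least $1-2SHe^{-B\alpha/16}$. When it is accurate, $\kappa^E$ is balanced, and every policy $\pi$ that executes a plan $\kappa$ satisfies*
$$\operatorname{Reg}(\kappa^E)\le\nu+2\alpha SH,\qquad J_r(\pi^E)-J_r(\pi)\le\operatorname{Reg}(\kappa)+2\alpha SH. \tag{4}$$

*Proof.* See Appendix A.4.

Put $L:=\lceil\log_2(4SHN)\rceil$.

**Definition 3 (Record features).** Give each hub an independent level, equal to $j$ with probability $2^{-j}$ for $1\le j<L$ and to $L$ otherwise. On a path of hubs, a *record* is a hub whose level strictly exceeds all earlier levels. The first hub is a record. Given a plan $\kappa$ and the levels, define $f(y)\in\mathbb R^{\mathcal Y}$ by
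$$f(y)_z:=\Pr\big(z\text{ is a record of the }\kappa\text{-chain started at }y\big),\qquad f(\bot):=0.$$

**Lemma 4 (Value representation).** *The record features are computable in polynomial time and satisfy $\|f(y)\|\le\sqrt L$. There is a vector $u$ such that $V(y)=\langle u,f(y)\rangle$ for all $y\in\mathcal Y\cup\{\bot\}$. If $\kappa$ is balanced, then in expectation over the levels,*
$$\mathbb E\|u\|_1\le2L\Big(SH+\frac{\operatorname{Reg}(\kappa)}{\alpha}\Big).$$

*Proof.* See Appendix A.5.

The learner does not know $u$. By Theorem 1, however, its loss is proportional to $\|u\|_1$. A better plan therefore gives better features, and better features give a better plan.

## 5 The minimax rate in polynomial time

Set
$$B:=\Big\lfloor\frac N{L+1}\Big\rfloor,\qquad c_1:=30000,\qquad \alpha:=\frac{256c_1L^4}{B}.$$
If $B=0$ or $\alpha\ge1$, the learner returns any policy. Otherwise, it forms $L+1$ batches of $B$ demonstrations and uses the first as the pilot. It sets $\bar p:=\sum_{y\in\mathcal Y}p(y)$ and finds any balanced plan $\kappa$. It then runs the following phase once on each remaining batch.

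1. Draw fresh levels and compute the record features $f$ of the current plan $\kappa$.
2. Draw $n:=\lfloor B\bar p/8\rfloor$ independent hubs from the distribution $p/\bar p$. For each draw $y$, take the first unused excursion from $y$ in the batch. An excursion that ends at $z$ receives the feature vector $f(z)/\sqrt L$.
3. Run the matching procedure on these excursions, with $\Theta$ the unit $\ell_1$ ball and
$$\mathcal C:=\bigg\{\frac1{4\bar p\sqrt L}\sum_{y\in\mathcal Y}\Big[d^{\kappa'}(y)\,\kappa'_yf+\big(4p(y)-d^{\kappa'}(y)\big)\,q_yf\Big]\ :\ \kappa'\text{ balanced},\ q_y\in\mathcal K_y\bigg\}. \tag{5}$$
4. Replace $\kappa$ by the plan $\kappa'$ in a representation of the returned point.

The learner outputs a policy that executes the last plan. If no balanced plan exists, or if a batch runs out of excursions, it returns any policy. The free laws $q_y$ in (5) supply the slack that condition (1) requires.

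**Theorem 2 (Efficient imitation at the minimax rate).** *The learner runs in time polynomial in $S$, $A$, $H$, and $N$. There is a universal constant $C$ such that, for every MDP, reward, and deterministic expert, its output satisfies*
$$J_r(\pi^E)-\mathbb EJ_r(\hat\pi)\le16\nu+C\,\frac{SHL^5}{N}.$$
*In particular, its expected gap to an optimal expert is $\widetilde O(SH/N)$.*

*Proof.* See Appendix A.6.

The matching lower bound is due to Rajaraman et al. (2020). We include a short proof to make explicit that it holds with an optimal expert.

**Proposition 1 (Lower bound).** *Let $S,A\ge2$. For every learner, there is an MDP with a deterministic optimal expert such that*
$$J_r(\pi^E)-\mathbb EJ_r(\hat\pi)\ge\frac H4\min\Big\{1,\frac{S-1}{2N}\Big\}.$$

*Proof.* See Appendix A.7.

**Number of demonstrations.** For $\varepsilon\le H/8$, an expected gap of $\varepsilon$ to an optimal expert takes $\widetilde\Theta(SH/\varepsilon)$ demonstrations. Requiring polynomial time changes this number by at most logarithmic factors.

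**The value of optimality.** For an optimal expert the gap is nonnegative, so Markov's inequality makes it $\widetilde O(SH/N)$ with any fixed probability below one. The lower bound of Rajaraman et al. (2021) rules out this conclusion for arbitrary experts, already with three states.

## 6 Discussion

Determinism of the expert is used only to fix its action, and hence the reward, at each hub. If rewards depend only on time and state, all actions can be left available, and the same proof covers stochastic Markov experts. We have not optimized the constants, the logarithms, or the degree of the running time. The exact logarithmic factor in the minimax rate is not determined here.

## A Full proofs

### A.1 Proof of Lemma 1

Write $Y:=\beta_{H+1}$ and $b_h:=\mathbb E[\beta_{h+1}\mid\mathcal F_h]-\beta_h$. Let $\tau$ be the first $h$ with $\|\beta_h\|>2$, and let $\tau=\infty$ if there is none. On $\{\tau<\infty\}$,
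$$\beta_\tau=\mathbb E\Big[Y-\sum_{h\ge\tau}b_h\,\Big|\,\mathcal F_\tau\Big].$$
Hence $2<\|\beta_\tau\|\le1+U$, where $U:=\mathbb E[\sum_{h\ge\tau}\|b_h\|\mid\mathcal F_\tau]$. It follows that $U>1$ and $\|\beta_\tau\|\le2U$ on this event. Since $\mathbb E[U\mathbf 1\{\tau<\infty\}]\le\delta$,
$$\Pr(\tau<\infty)\le\delta,\qquad \mathbb E\big[\|\beta_\tau\|\mathbf 1\{\tau<\infty\}\big]\le2\delta. \tag{6}$$

Define the killed process $c_h:=\beta_h\mathbf 1\{h<\tau\}$, which has norm at most $2$. Its drift is
$$e_h:=\mathbb E[c_{h+1}\mid\mathcal F_h]-c_h=b_h\mathbf 1\{h<\tau\}-\mathbb E\big[\beta_{h+1}\mathbf 1\{\tau=h+1\}\mid\mathcal F_h\big].$$
The first expression gives $\|e_h\|\le4$. The second, together with (6), gives $\mathbb E\sum_h\|e_h\|\le3\delta$.

Let $T$ be the first $h\le H$ with $\sum_{i<h}\|e_i\|>1$, and let $T=H+1$ if there is none. Then $\sum_{h<T}\|e_h\|\le5$, and Markov's inequality gives $\Pr(T\le H)\le3\delta$. Define
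$$X:=Y-\sum_{h<T}\big(c_{h+1}-\mathbb E[c_{h+1}\mid\mathcal F_h]\big)=c_1+(Y-c_T)+\sum_{h<T}e_h.$$
Because $\{h<T\}\in\mathcal F_h$, the first expression has mean $\mathbb EY$. The second has norm at most $2+3+5=10$.

Finally, $Y=c_T$ unless $T\le H$ or $\tau<\infty$, and this union has probability at most $4\delta$. Therefore
$$\mathbb E\|X-c_1\|\le3\cdot4\delta+3\delta=15\delta.$$
Since $c_1$ is deterministic, $\|\mathbb EX-c_1\|\le15\delta$ as well. The triangle inequality completes the proof. ∎

### A.2 Proof of Lemma 2

**Value processes.** Let $\mathcal F_h$ be generated by $(s_1,a_1,\dots,s_h,a_h)$, and put $\mathcal F_{H+1}:=\mathcal F_H$. For $\theta\in\Theta$, let $V_h^\theta$ be the optimal value function for the rewards $\langle\theta,\phi_h\rangle$, with $V_{H+1}^\theta=0$. Define
$$W_h^\theta:=\sum_{i<h}\langle\theta,\phi_i(s_i,a_i)\rangle+V_h^\theta(s_h),\qquad \Delta_h^\theta:=W_h^\theta-\mathbb E[W_{h+1}^\theta\mid\mathcal F_h].$$
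The variable $W_h^\theta$ is the conditional mean of $\langle\theta,x\rangle$ under an optimal continuation, so $|W_h^\theta|\le1$. Bellman optimality gives $\Delta_h^\theta\ge0$. Consequently,
$$0\le\Delta_h^\theta\le2,\qquad W_{H+1}^\theta=\langle\theta,x\rangle,\qquad \mathbb E\sum_{h=1}^H\Delta_h^\theta=R(\theta). \tag{7}$$

**The Gaussian sample.** Draw $m:=4^kD$ independent standard Gaussian vectors $Z_i$, independently of the demonstration. Put $\theta_i:=\theta(Z_i)$ and
$$\hat G:=\frac1m\sum_iZ_i\theta_i^\top,\qquad \hat\rho:=\frac1m\sum_iR(\theta_i),\qquad \iota:=\sup_{\|e\|=1}\frac2m\sum_i\big(\langle e,Z_i\rangle-\sqrt{2k}\big)_+.$$
For unit vectors $e,e'$ we have $e^\top Ge'\le\mathbb E|\langle e,Z\rangle|\le1$, so $\|G\|\le1$. Bounding the operator norm by the Frobenius norm gives
$$\mathbb E\|\hat G-G\|\le\sqrt{D/m}=2^{-k},\qquad \mathbb E\|\hat G\|\le2.$$

To bound $\iota$, we symmetrize and apply the contraction principle: composing a function class with a $1$-Lipschitz map does not increase its expected Rademacher supremum (Ledoux and Talagrand, 1991). Since $\mathbb E(\langle e,Z\rangle-\sqrt{2k})_+\le e^{-k}$, this gives
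$$\mathbb E\iota\le2\big(e^{-k}+2\sqrt{D/m}\big)\le6\cdot2^{-k}.$$

For any $\Delta_1,\dots,\Delta_m\in[0,2]$ and any unit vector $e$,
$$\langle e,Z_i\rangle\Delta_i\le\sqrt{2k}\,\Delta_i+2\big(\langle e,Z_i\rangle-\sqrt{2k}\big)_+.$$
Averaging over $i$ and maximizing over $e$ yields
$$\Big\|\frac1m\sum_iZ_i\Delta_i\Big\|\le\sqrt{2k}\,\frac1m\sum_i\Delta_i+\iota. \tag{8}$$

**The estimator.** Condition on the Gaussian sample. For $j=1,\dots,k$, put $\lambda_j:=2^{-j}\|\hat G\|$. Let $\Pi_j$ project onto the right singular vectors of $\hat G$ whose singular values lie in $(\lambda_j,2\lambda_j]$. Empty blocks are omitted. Put $\Pi_0:=I-\sum_{j\ge1}\Pi_j$ and $M_j:=\Pi_j\hat G^+$, where $\hat G^+$ is the pseudoinverse. Then
$$M_j\hat G=\Pi_j,\qquad \|M_j\|\le1/\lambda_j,\qquad \|\hat G\Pi_j\|\le2\lambda_j,\qquad \|\hat G\Pi_0\|\le2^{-k}\|\hat G\|.$$

For each $j\ge1$, consider the following process in the range of $\Pi_j$:
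$$\beta_h:=M_j\,\frac1m\sum_iZ_iW_h^{\theta_i}.$$
Its initial value is deterministic. Its terminal value is $M_j\hat Gx=\Pi_jx$, which has norm at most one. By (7) and (8), its expected total drift is at most $(\sqrt{2k}\,\hat\rho+H\iota)/\lambda_j$.

Given $\mathcal F_h$, the vector $\beta_{h+1}$ is a known function of $s_{h+1}$. Its conditional law is therefore computable from the transition kernel and $m$ runs of dynamic programming. No knowledge of the demonstrator's policy is needed.

Let $X^{(j)}$ be the vector supplied by Lemma 1, and set
$$X:=\Pi_0x+\sum_{j\ge1}X^{(j)}.$$
Its conditional mean is $\sum_{j\ge0}\Pi_j\mu=\mu$. The summands are orthogonal, so $\|X\|^2\le1+100k$. In particular, $\|X\|\le11\sqrt k$ and $\|X-\mu\|\le12\sqrt k$.

**The variance bound.** Conditionally on the Gaussian sample, Lemma 1 gives
$$\mathbb E\|\hat G(X-\mu)\|\le2^{1-k}\|\hat G\|+\sum_{j\ge1}2\lambda_j\cdot30\,\frac{\sqrt{2k}\,\hat\rho+H\iota}{\lambda_j}.$$
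Averaging over that sample bounds the left side by $4\cdot2^{-k}+60k(\sqrt{2k}\,\rho+6H2^{-k})$. Therefore
$$
\begin{aligned}
\mathbb E[(X-\mu)^\top G(X-\mu)]
&\le12\sqrt k\;\mathbb E\|\hat G(X-\mu)\|+144k\;\mathbb E\|G-\hat G\|\\
&\le720\sqrt2\,k^2\rho+\big(48\sqrt k+4320k^{3/2}H+144k\big)2^{-k}\\
&\le1020k^2\rho+4600k^2H2^{-k}.\qquad\blacksquare
\end{aligned}
$$

### A.3 Proof of Theorem 1

Each $X_t$ has conditional mean $\mu$ given the past, so $\mathbb E\hat\mu=\mu$. The running-time claim follows from Lemma 2, because $2^k\le6nH$.

Define $\Psi_t(w):=\mathbb EF_t(w+\sigma Z)$. The function $F_t$ is convex and $1$-Lipschitz, and its gradient equals $\theta_t$ almost everywhere. Thus $\Psi_t$ is smooth and convex, and Gaussian integration by parts gives
$$\nabla^2\Psi_t(w)=\frac1\sigma\,\mathbb E\big[Z\,\theta_t(w+\sigma Z)^\top\big]\preceq\frac I\sigma. \tag{9}$$

**A shift inequality.** For every measurable $\varphi\ge0$, every $w$, and every $\|v\|\le\sigma/k$, we claim that
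$$\mathbb E\varphi(w+v+\sigma Z)\le2\,\mathbb E\varphi(w+\sigma Z)+2^{2-k}\,\mathbb E\varphi(w+kv+\sigma Z). \tag{10}$$
Let $\ell_v:=\exp(\langle v,Z\rangle/\sigma-\|v\|^2/(2\sigma^2))$ be the likelihood ratio of the shift by $v$. Considering the cases $\ell_v\le2$ and $\ell_v>2$ shows that $\ell_v\le2+2^{1-k}\ell_v^k$. Moreover,
$$\ell_v^k=\exp\Big(\frac{(k^2-k)\|v\|^2}{2\sigma^2}\Big)\ell_{kv}\le2\ell_{kv}.$$
Multiplying by $\varphi(w+\sigma Z)$ and taking expectations proves (10).

Now fix $t$ and condition on the past. Write
$$w:=w_{t-1},\qquad G:=\sigma\nabla^2\Psi_t(w),\qquad \rho:=\mathbb ER(\theta_t(w+\sigma Z)).$$
By (9), $G$ and $\rho$ are the quantities of Lemma 2 in round $t$.

**Adding the mean decreases the potential.** By (1), every $\theta\in\Theta$ satisfies
$$\max_{c\in\mathcal C}\langle\theta,c\rangle\ge\langle\theta,\mu\rangle+\tfrac12R(\theta).$$
For any $v$, evaluating (2) at $\theta=\theta_t(v+\mu)$ therefore gives
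$$F_t(v+\mu)\le F_{t-1}(v)-\tfrac12R(\theta_t(v+\mu)).$$
Apply (10) to $\varphi=R\circ\theta_t\le2$, with base point $w+\mu$ and shift $-\mu$. This gives
$$\rho\le2\,\mathbb ER(\theta_t(w+\mu+\sigma Z))+2^{3-k}.$$
Combining the last two displays, with $v=w+\sigma Z$, yields
$$\Psi_t(w+\mu)\le\Psi_{t-1}(w)-\frac\rho4+2^{1-k}. \tag{11}$$

**The noise costs less than this decrease.** For a vector $e$ and $\varepsilon>0$, the function
$$\varphi(\cdot):=F_t(\cdot+\varepsilon e)+F_t(\cdot-\varepsilon e)-2F_t(\cdot)$$
is nonnegative by convexity. Apply (10), divide by $\varepsilon^2$, let $\varepsilon\to0$, and use (9). The result is
$$\nabla^2\Psi_t(w+v)\preceq\frac{2G+2^{2-k}I}{\sigma}\qquad\text{whenever }\|v\|\le\sigma/k.$$
The segment from $\mu$ to $X_t$ lies in the ball of radius $11\sqrt k\le\sigma/k$. Expand $\Psi_t$ along this segment. The linear term has mean zero, so Lemma 2 gives
$$\mathbb E\Psi_t(w+X_t)\le\Psi_t(w+\mu)+\frac{1020k^2\rho+4600k^2H2^{-k}+288k\,2^{-k}}{\sigma}.$$
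Since $\sigma=5000k^2$, the last term is at most $\rho/4+H2^{-k}$. Together with (11),
$$\mathbb E\Psi_t(w+X_t)\le\Psi_{t-1}(w)+3H2^{-k}\le\Psi_{t-1}(w)+\frac1n.$$

Sum over $t$, and use Jensen's inequality in the form $F_n\le\Psi_n$. We conclude that
$$n\,\mathbb E\|\hat\mu-\tilde\mu\|_\Theta=\mathbb EF_n(w_n)\le\Psi_0(0)+1=\sigma\,\omega(\Theta)+1.\qquad\blacksquare$$

### A.4 Proof of Lemma 3

No reward is collected between hubs under $\tilde r$. Dynamic programming therefore gives $V(y)=\tilde r(y)+\max_{q\in\mathcal K_y}qV$. For every plan, this reads
$$V(y)-\kappa_yV=\tilde r(y)+g(y,\kappa_y). \tag{12}$$
Summing (12) along the chain started at $o$ and taking expectations proves (3).

Consider a node with $d(y)\ge\alpha/2$. By the multiplicative Chernoff bounds, $p(y)\in[d(y)/2,2d(y)]$ except with probability $2e^{-B\alpha/16}$. For a node with $d(y)<\alpha/2$, we have $p(y)<\alpha$ except with probability $e^{-B\alpha/6}$. At the root, $p=d=1$. These events together imply accuracy, and a union bound gives the stated probability.

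Suppose the pilot batch is accurate. Then $\kappa^E$ is balanced by definition. The expert visits at most $2\alpha SH$ non-hub nodes in expectation, so
$$J_r(\pi^E)-2\alpha SH\le J_{\tilde r}(\pi^E)\le V(o).$$
Also $J_{\tilde r}\le J_r$ for every restricted policy, and hence $V(o)\le J_r(\pi^E)+\nu$. Both inequalities in (4) follow. ∎

### A.5 Proof of Lemma 4

A path has at most $L$ records, and each coordinate of $f(y)$ lies in $[0,1]$. Thus $\|f(y)\|^2\le\|f(y)\|_1\le L$.

For the chain started at $y$, let $y^+$ be the first hub of strictly higher level, or $\bot$ if there is none. The Markov property gives
$$f(y)=\mathbf e_y+\mathbb E_yf(y^+),$$
where $\mathbf e_y$ is the coordinate vector of $y$. The chain moves forward in time, so the law of $y^+$ and then $f$ can be computed by dynamic programming. Define
$$u(y):=V(y)-\mathbb E_yV(y^+).$$
Backward induction shows that $V(y)=\langle u,f(y)\rangle$.

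By (12), $u(y)$ is the expected sum of $\tilde r(z)+g(z,\kappa_z)$ over the hubs $z$ from $y$ up to, but excluding, $y^+$. Write $u=u_r+u_g$ for these two nonnegative contributions.

Let $\gamma_i$ be the probability that the first of $i+1$ independent levels is at least as large as all the others. For $j<L$, a level is at most $j$ with probability $1-2^{-j}$. Since $2^{L-1}\ge H+1$,
$$\sum_{i=0}^H\gamma_i\le\sum_{j=1}^{L-1}2^{-j}\sum_{i\ge0}(1-2^{-j})^i+2^{1-L}(H+1)\le L. \tag{13}$$

A path of the chain consists of at most $H+1$ distinct hubs and is independent of the levels. Conditionally on the path, the hub $i$ steps after $y$ comes before $y^+$ with probability $\gamma_i$. Since $\tilde r\le1$, (13) gives $\mathbb Eu_r(y)\le L$. Hence
$$\mathbb E\|u_r\|_1\le L|\mathcal Y|\le2LSH.$$

For the other contribution, let $y_0,y_1,\dots$ be the chain started at $o$. The Markov property, (13), and (3) give
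$$\mathbb E\sum_yd^\kappa(y)\,u_g(y)=\mathbb E\sum_jg(y_j,\kappa_{y_j})\sum_{i\le j}\gamma_{j-i}\le L\operatorname{Reg}(\kappa).$$
A balanced plan has $d^\kappa(y)\ge\alpha/2$ at every hub. Therefore $\mathbb E\|u_g\|_1\le2L\operatorname{Reg}(\kappa)/\alpha$. ∎

### A.6 Proof of Theorem 2

If $B=0$ or $\alpha\ge1$, then $N=O(L^5)$, and the trivial bound $H$ suffices. Otherwise $B\ge8$, $\alpha=O(L^5/N)$, and $n\ge B\bar p/16$. Note also that $1\le\bar p\le H+1$.

**Running time.** The set $\mathcal K_y$ is a linear image of the polytope of state-action flows that leave $y$ with unit mass and stop at the next hub. Allowing the source mass to vary makes the condition $\xi_y\in m_y\mathcal K_y$ a system of linear constraints in $\xi_y$, $m_y$, and the flow variables.

With $m_y=d^\kappa(y)$ and $\xi_y=m_y\kappa_y$, balanced plans are exactly the solutions of
$$\xi_y\in m_y\mathcal K_y,\qquad m_o=1,\qquad m_z=\sum_y\xi_y(z)\ \ (z\ne o),\qquad \frac{p(y)}2\le m_y\le2p(y).$$
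Adding variables $\xi'_y\in(4p(y)-m_y)\mathcal K_y$ expresses (5) as a linear image of an explicit polytope of polynomial size. Every instance of (2) is therefore a linear program. Normalizing the flows in a solution gives policies that execute its plan. Since $n\le N(H+1)$, Theorem 1 and Lemma 4 give polynomial running time.

**Independent excursions.** Condition on an accurate pilot batch. Each later batch can be generated as follows. Give every hub its own infinite sequence of independent expert excursions. Build the $B$ trajectories in order, taking the next excursion in a hub's sequence whenever that hub is reached. Because the expert is Markov, the trajectories have the correct joint law.

Consider an ideal learner that may read these infinite sequences in step 2. Its requests are independent of the sequences, so its $n$ excursions are independent and identically distributed. The actual learner behaves identically unless some hub is requested more often than it occurs in the batch.

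The number of requests for $y$ is binomial with mean at most $Bp(y)/8$. The number of occurrences is binomial with mean $Bd(y)\ge Bp(y)/2$. Comparing both with $Bp(y)/4$, the Chernoff bounds show that a shortage at $y$ has probability at most $2e^{-B\alpha/24}$.

There are at most $2SH$ hubs and $L$ phases. Including the pilot batch, the total failure probability is at most
$$(4L+2)SH\,e^{-B\alpha/24}\le\frac1N, \tag{14}$$
because $B\alpha=256c_1L^4$ and $SHN\le2^L$. We analyze the ideal learner from now on.

**Applying Theorem 1.** Fix a phase, and condition on the earlier phases and on the current levels. The excursions are demonstrations in a known auxiliary MDP of horizon $H+2$. Its initial state draws a hub from $p/\bar p$. It then follows the restricted MDP until the next hub $z$, emits the feature vector $f(z)/\sqrt L$, and moves to a sink. By Lemma 4, the total feature vector has norm at most one.

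A policy in the auxiliary MDP may depend on the starting hub. Its achievable set and the demonstrator's mean are thus
$$\mathcal P=\bigg\{\frac1{\bar p\sqrt L}\sum_yp(y)\,q_yf:q_y\in\mathcal K_y\bigg\},\qquad \mu=\frac1{\bar p\sqrt L}\sum_yp(y)\,\kappa^E_yf.$$

Convexity of each $\mathcal K_y$ gives $\mathcal C\subseteq\mathcal P$. For the other inclusion in (1), take a point of $\mathcal P$ represented by laws $q'_y$. In (5), choose
$$\kappa':=\kappa^E,\qquad q_y:=\frac{(2p(y)-d(y))\,\kappa^E_y+2p(y)\,q'_y}{4p(y)-d(y)}.$$
These choices are admissible because $\kappa^E$ is balanced. They produce the midpoint of $\mu$ and the given point, so (1) holds.

In this application, $k\le2L$ and $\omega(\Theta)\le\sqrt{2\ln(4SH)}\le\sqrt{2L}$. Theorem 1 gives
$$\mathbb E\hat\mu=\mu,\qquad \mathbb E\|\hat\mu-\tilde\mu\|_\infty\le\frac{c_1L^{5/2}}n\le\frac{16c_1L^{5/2}}{B\bar p}. \tag{15}$$

**One phase halves the regret.** Let $u$ be the vector from Lemma 4 for the current plan $\kappa$, and put $\theta^*:=\sqrt L\,u$. This vector is fixed under our conditioning, and $\langle\theta^*,f(z)/\sqrt L\rangle=V(z)$. Let
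$$v^*:=\max_{v\in\mathcal P}\langle\theta^*,v\rangle=\frac1{\bar p}\sum_yp(y)\max_{q\in\mathcal K_y}qV.$$

Represent the returned point $\tilde\mu$ as in (5). Nonnegativity of $g$ and (3) give
$$v^*-\langle\theta^*,\tilde\mu\rangle=\frac1{4\bar p}\sum_y\Big[d^{\kappa'}(y)\,g(y,\kappa'_y)+\big(4p(y)-d^{\kappa'}(y)\big)\,g(y,q_y)\Big]\ge\frac{\operatorname{Reg}(\kappa')}{4\bar p}.$$
Since $p\le2d$ on hubs,
$$v^*-\langle\theta^*,\mu\rangle=\frac1{\bar p}\sum_yp(y)\,g(y,\kappa^E_y)\le\frac{2\operatorname{Reg}(\kappa^E)}{\bar p}.$$
By (15),
$$\mathbb E\langle\theta^*,\mu-\tilde\mu\rangle=\mathbb E\langle\theta^*,\hat\mu-\tilde\mu\rangle\le\frac{16c_1L^3\|u\|_1}{B\bar p}.$$
Combining the three displays yields
$$\mathbb E\operatorname{Reg}(\kappa')\le8\operatorname{Reg}(\kappa^E)+\frac{64c_1L^3}{B}\|u\|_1.$$

The current plan is balanced, so we may average over the levels using Lemma 4. Since $128c_1L^4/B=\alpha/2$,
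$$\mathbb E\operatorname{Reg}(\kappa')\le8\operatorname{Reg}(\kappa^E)+\frac{\alpha SH}2+\frac{\operatorname{Reg}(\kappa)}2. \tag{16}$$

**Conclusion.** The initial plan has regret at most $H$. Iterating (16) over the $L$ phases shows that the last plan has expected regret at most
$$2^{-L}H+16\operatorname{Reg}(\kappa^E)+\alpha SH.$$
Now apply both inequalities in (4). On the failure event in (14) the gap is at most $H$, and $2^{-L}\le1/N$. Therefore
$$J_r(\pi^E)-\mathbb EJ_r(\hat\pi)\le16\nu+35\alpha SH+\frac{2H}N.$$
The bound $\alpha=O(L^5/N)$ completes the proof. ∎

### A.7 Proof of Proposition 1 and of the Euclidean lower bound

Make every state absorbing. Give each of $S-1$ states initial probability
$$q:=\min\Big\{\frac1{S-1},\frac1{2N}\Big\},$$
and put the remaining probability on the last state. At each node, choose the expert's action independently and uniformly from two fixed actions. Give reward one to that action and zero to all others. The expert is then deterministic and optimal.

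Each of the first $S-1$ states is absent from the data with probability at least $1-Nq\ge1/2$. On that event, the learner's policy is independent of the expert's actions in that state. It therefore loses at least $H/2$ in expectation when started there. The average gap is at least $(S-1)qH/4$, and some choice of expert attains at least this average. This proves Proposition 1.

For the Euclidean ball in Section 3, let $D\le2n$. Draw each of $D$ contexts with probability $1/(2n)$, and otherwise give the zero feature vector. In context $i$, two actions have features $\mathbf e_i$ and $-\mathbf e_i$. Choose $\theta$ uniformly from $\{\pm D^{-1/2}\}^D$, and let the demonstrator act optimally. Each context is unseen with probability at least $1/2$, in which case the learner loses $D^{-1/2}$ there on average. The expected gap is at least $\sqrt D/(4n)$. ∎
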